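\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\mbr}{{\mathbb R}}
\newcommand{\cl}{{\mathcal L}}
\newcommand{\ovs}{\overline{\sigma}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title[The Gaussian Limit for Spherical Slices]{A Short Proof of the Gaussian Limit for Spherical Slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Peterson and Sengupta that the means of a function of finitely many coordinates, over the slices of $S^{N-1}(\sqrt N)$ cut out by a closed affine subspace of $l^2$ of finite codimension, converge to a Gaussian integral. They assume that the function is in $L^p$ of the limiting Gaussian measure for some $p>1$; the present proof needs only $p=1$.
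\end{abstract}

\maketitle

\section{Introduction}

Peterson and Sengupta \cite{PS2} proved that the means of a function of $k$ coordinates over affine slices of $S^{N-1}(\sqrt N)$ tend to a Gaussian integral, provided the limiting Gaussian measure on $\mbr^k$ is nondegenerate and the function is in $L^p$ of this measure for some $p>1$. This paper gives a simpler proof, which also covers $p=1$. The idea is to express both the spherical and the Gaussian density through the distance from the origin to the fiber over a point of $\mbr^k$. This distance decreases with $N$, so a multiple of the limiting density dominates the spherical densities.

\subsection{Notation and Background}
Fix a continuous linear surjection $Q:l^2\to\mbr^m$ and a point $w^0\in\mbr^m$. Regarding $\mbr^N$ as the subspace $\mbr^N\oplus\{0\}$ of $l^2$, put
\[
A=Q^{-1}(w^0),\qquad A_N=A\cap\mbr^N,\qquad S_{A_N}=A_N\cap S^{N-1}(\sqrt N).
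\]
Let $z^0$ and $z^0_N$ be the points of $A$ and $A_N$ nearest the origin. When $\norm{z_N^0}^2<N$, the slice $S_{A_N}$ is a sphere in $A_N$ with center $z^0_N$, and $\ovs$ denotes its normalized surface measure.

Fix $k\geq1$ and let $Pz=(z_1,\ldots,z_k)$. Except in Corollary \ref{C:general}, we assume that
\begin{equation}\label{E:onto}
P(\ker Q)=\mbr^k.
\end{equation}
Then $P$ maps every level set of $Q$ onto $\mbr^k$, so the map
\[
T:l^2\to\mbr^{k+m}:z\mapsto(Pz,Qz)
\]
is surjective. Also, $P$ restricts to an isomorphism $\cl_0$ from $\ker Q\ominus\ker T$, the orthogonal complement of $\ker T$ in $\ker Q$, onto $\mbr^k$. The limiting measure will be the Gaussian probability measure
\begin{equation}\label{E:mu}
d\mu_\infty(x)=(2\pi)^{-k/2}\exp\Bigl(-\tfrac12\bigl\la(\cl_0\cl_0^*)^{-1}(x-Pz^0),\,x-Pz^0\bigr\ra\Bigr)\frac{dx}{|\det\cl_0|}.
\end{equation}

For $x\in\mbr^k$, the squared distances from the origin to the fibers over $x$ are
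\begin{equation}\label{E:q}
\begin{split}
q(x)&=\min\{\norm z^2: z\in A,\ Pz=x\},\\
q_N(x)&=\min\{\norm z^2: z\in A_N,\ Pz=x\}.
\end{split}
\end{equation}
The fiber in $A$ consists of the points $z^0+\cl_0^{-1}(x-Pz^0)+v$ with $v\in\ker T$. The three summands are mutually orthogonal, so
\[
q(x)=\norm{z^0}^2+\norm{\cl_0^{-1}(x-Pz^0)}^2.
\]
The last term is the inner product in (\ref{E:mu}). Hence
\begin{equation}\label{E:muq}
d\mu_\infty(x)=\frac{e^{-q(x)/2}\,dx}{\int_{\mbr^k}e^{-q(y)/2}\,dy}.
\end{equation}

The slices admit a similar description in terms of $q_N$. We write $s_+=\max(s,0)$ and
\[
c=k+m+2.
\]

\begin{theorem}\label{T:density}
Suppose that
\begin{equation}\label{E:large}
N>c,\qquad T(\mbr^N)=\mbr^{k+m},\qquad \norm{z_N^0}^2<N.
\end{equation}
Then the image under $P$ of the measure $\ovs$ on $S_{A_N}$ has a density proportional to
\begin{equation}\label{E:rho}
\rho_N(x)=\Bigl(1-\frac{q_N(x)}{N}\Bigr)_+^{(N-c)/2}.
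\end{equation}
\end{theorem}

\begin{proof}
The fibers $\{z\in\mbr^N:Tz=(x,w^0)\}$ are parallel affine subspaces of $A_N$ of dimension $n=N-k-m>2$. The shortest vector in the fiber is an affine function of $x$, so $q_N$ is continuous. The part of the fiber on which $\norm z^2\le t$ is an $n$-dimensional ball of squared radius $t-q_N(x)$, or is empty if this number is negative. Thus, for continuous $\psi$ of compact support, Fubini's theorem gives
\begin{equation}\label{E:balls}
\int_{\{z\in A_N:\,\norm z^2\le t\}}\psi(Pz)\,dz=C\int_{\mbr^k}\psi(x)\bigl(t-q_N(x)\bigr)_+^{n/2}\,dx,
\end{equation}
where $dz$ is Lebesgue measure on $A_N$ and $C>0$ is independent of $\psi$ and $t$.

Differentiate at $t=N$. The domain on the left is the ball in $A_N$ with center $z_N^0$ and squared radius $t-\norm{z_N^0}^2$. By polar coordinates about $z^0_N$, the derivative of the left side is a positive multiple of $\int_{S_{A_N}}\psi\circ P\,d\ovs$. On the right we may differentiate under the integral sign, because $n>2$. Since $n-2=N-c$, the result is a positive multiple of $\int\psi\rho_N\,dx$. Neither multiple depends on $\psi$, and such functions $\psi$ determine a locally finite Borel measure on $\mbr^k$.
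\end{proof}

\subsection{Related literature}
Gaussian limits of high-dimensional spheres are classical; see Mehler \cite{Me} and McKean \cite{Mc}. Sengupta \cite{S} treated bounded functions on slices by hyperplanes. Peterson and Sengupta passed to finite codimension in \cite{PS1} and to $L^p$ functions, $p>1$, in \cite{PS2}. Using nonstandard analysis, Alam obtained the limit for $L^p$ functions, $p>1$, on the whole sphere \cite{A1}, and for bounded continuous functions on slices without assuming (\ref{E:onto}) \cite{A2}. The case in which (\ref{E:onto}) fails is also noted, for bounded functions, after Theorem 4.1 of \cite{PS1}.

Several ingredients used here come from earlier work. Theorem \ref{T:density} is a rewriting of the density found in \cite[Section 3.5]{PS1}. Its proof by differentiating the volume of a ball is the method used by Carrapatoso \cite[Lemma 10]{C} for the Boltzmann sphere. For the whole sphere, a uniform bound on the ratio of the spherical to the Gaussian density is the method of Diaconis and Freedman \cite{DF}. The scalar inequality behind (\ref{E:dom}) below occurs in \cite{PS2}, and Lemma 2.4 there compares minimal norms in the \emph{linear} spaces $\ker Q\cap\mbr^N\subset\ker Q$. The new step is to make this comparison in the \emph{affine} spaces $A_N\subset A$.

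\section{Limiting Results}

We first recall the theorem of \cite{PS2}, for comparison only, and then prove it under a weaker hypothesis.

\subsection{Previous Results}

\begin{theorem}[{\cite[Theorem 2.3]{PS2}}]\label{T:PS}
Assume (\ref{E:onto}), and let $\phi$ be a Borel function in $L^p(\mu_\infty)$ for some $p>1$. Then
\begin{equation}\label{E:limit}
\lim_{N\to\infty}\int_{S_{A_N}}\phi(z_1,\ldots,z_k)\,d\ovs(z)=\int_{\mbr^k}\phi\,d\mu_\infty.
\end{equation}
\end{theorem}

The proof in \cite{PS2} takes from \cite{PS1} a disintegration formula and the limits of the centers $z_N^0$, of the finite-dimensional analogues of $\cl_0$ and their determinants, and of a ratio of Gamma functions. It bounds the spherical density by a multiple of a translate of the Gaussian density, and controls the translation with H\"older's inequality. The argument below computes no normalizing constant and involves no translation. Its only auxiliary limit is that of one sequence of matrices.

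\subsection{The Main Result}
Since $\mu_\infty$ is a probability measure, $L^p(\mu_\infty)\subset L^1(\mu_\infty)$ for $p>1$. The following statement therefore contains Theorem \ref{T:PS}.

\begin{theorem}\label{T:main}
Let $A=Q^{-1}(w^0)$, where $Q:l^2\to\mbr^m$ is a continuous linear surjection, and suppose that $P(\ker Q)=\mbr^k$. If $\phi$ is a Borel function in $L^1(\mu_\infty)$, then $\phi\circ P$ is integrable on $S_{A_N}$ for all large $N$, and (\ref{E:limit}) holds.
\end{theorem}

\begin{proof}
By Lemma \ref{L:q} below, Theorem \ref{T:density} applies for all large $N$, and $q\le q_N\to q$ pointwise. The convergence of $q_N$ gives $\rho_N\to e^{-q/2}$ pointwise. Where $q_N<N$, the inequality $1-s\le e^{-s}$ gives
\begin{equation}\label{E:dom}
\rho_N\le\exp\Bigl(\frac{c\,q_N}{2N}-\frac{q_N}{2}\Bigr)\le e^{c/2}e^{-q/2},
\end{equation}
and elsewhere $\rho_N=0$. Both $e^{-q/2}$ and $|\phi|e^{-q/2}$ are integrable on $\mbr^k$, by (\ref{E:muq}). So $\phi\circ P$ is integrable on $S_{A_N}$, and dominated convergence in the numerator and in the denominator yields
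\[
\int_{S_{A_N}}\phi\circ P\,d\ovs=\frac{\int\phi\,\rho_N\,dx}{\int\rho_N\,dx}
\longrightarrow\frac{\int\phi\,e^{-q/2}\,dx}{\int e^{-q/2}\,dx}=\int_{\mbr^k}\phi\,d\mu_\infty.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:q}
Under (\ref{E:onto}), the conditions (\ref{E:large}) hold for all large $N$, and $q(x)\le q_N(x)\to q(x)$ for every $x\in\mbr^k$.
\end{lemma}

\begin{proof}
Let $\Pi_N$ be the orthogonal projection of $l^2$ onto $\mbr^N$. The matrices $G_N=T\Pi_NT^*$, of fixed size $k+m$, converge to $G=TT^*$, which is invertible because $T$ is surjective. So for large $N$ the matrix $G_N$ is invertible and $T(\mbr^N)=\mbr^{k+m}$. In particular $A_N$ is nonempty. The sets $A_N$ increase, so $\norm{z_N^0}$ is non-increasing and eventually less than $\sqrt N$.

The inequality $q\le q_N$ is immediate from $A_N\subset A$. Put $u=(x,w^0)$. The vector $\Pi_NT^*G_N^{-1}u$ solves $Tz=u$ and is orthogonal to $\mbr^N\cap\ker T$, so it is the shortest solution in $\mbr^N$. Likewise $T^*G^{-1}u$ is the shortest solution in $l^2$. Taking squared norms,
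\[
q_N(x)=\la G_N^{-1}u,u\ra\longrightarrow\la G^{-1}u,u\ra=q(x).\qedhere
\]
\end{proof}

This finishes the proof of the main result. For $\phi\ge0$ its hypothesis is exactly what a finite limit requires: if $\int\phi\,d\mu_\infty=\infty$, then Fatou's lemma, applied to $\phi\rho_N$, shows that the means tend to infinity.

The limit can also be written as an integral in infinite dimensions, and in that form (\ref{E:onto}) may be dropped. Let $P_0$ be the orthogonal projection of $l^2$ onto $\ker Q$. Let $\mu_A$ be the Gaussian measure on $\mbr^\infty$ whose characteristic function, at finitely supported $t$, is $\exp\bigl(i\la t,z^0\ra-\frac12\norm{P_0t}^2\bigr)$.

\begin{corollary}\label{C:general}
Let $A$ be any closed affine subspace of $l^2$ of finite codimension, and let $\phi$ be a Borel function on $\mbr^k$ such that $\phi(z_1,\ldots,z_k)$ is $\mu_A$-integrable. Then
\[
\lim_{N\to\infty}\int_{S_{A_N}}\phi(z_1,\ldots,z_k)\,d\ovs(z)=\int_{\mbr^\infty}\phi(z_1,\ldots,z_k)\,d\mu_A(z).
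\]
\end{corollary}

\begin{proof}
Under $\mu_A$, the vector $(z_1,\ldots,z_k)$ is Gaussian with mean $Pz^0$ and covariance $PP_0P^*$. Suppose (\ref{E:onto}) holds. The operator $PP_0$ equals $\cl_0$ on $\ker Q\ominus\ker T$ and vanishes on the orthogonal complement of that space, so $PP_0P^*=\cl_0\cl_0^*$. The vector therefore has law $\mu_\infty$, and Theorem \ref{T:main} applies.

In general, permute the first $k$ coordinates so that $z_1,\ldots,z_r$ is a maximal subfamily of them that is linearly independent on $\ker Q$. For $r<j\le k$ there is a linear form $\la t,z\ra=z_j-\sum_{i\le r}a_{ji}z_i$ vanishing on $\ker Q$. It equals $\la t,z^0\ra$ on $A$, and also $\mu_A$-almost everywhere because $P_0t=0$. Thus $\phi(z_1,\ldots,z_k)$ coincides, on $A$ and $\mu_A$-almost everywhere, with one Borel function of $z_1,\ldots,z_r$. If $r\ge1$, the first case applies with $r$ in place of $k$. If $r=0$ the function is constant, and the slices are nonempty for large $N$ by the first paragraph of the proof of Lemma \ref{L:q}, taken with $T=Q$.
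\end{proof}

We close with an example that explains why $p>1$ is not needed. In \cite{PS2} the function $g(x)=e^{x^2/2}/(1+x^2)$ is offered as evidence for that restriction: it is integrable against the standard Gaussian measure but against none of its nontrivial translates. This rules out an estimate by translates, but the center of a slice cannot move without a compensating change in its width. Take $k=m=1$ and $A=\{z:\la z,b\ra=1\}$, where $b\in l^2$ has all entries nonzero. For $N\ge2$,
\[
q_N(x)=x^2+\frac{(1-b_1x)^2}{b_2^2+\cdots+b_N^2}.
\]
The vertex of this parabola, at $x=b_1/(b_1^2+\cdots+b_N^2)$, moves with every increase of $N$. Yet each parabola lies above the limiting one, and that is all that (\ref{E:dom}) uses.

\begin{thebibliography}{99}

\bibitem{A1} I. Alam, \emph{Limiting probability measures}, arXiv:1901.10507.

\bibitem{A2} I. Alam, \emph{Limiting spherical integrals of bounded continuous functions}, arXiv:1909.11075.

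\bibitem{C} K. Carrapatoso, \emph{Quantitative and qualitative Kac's chaos on the Boltzmann's sphere}, arXiv:1205.1241.

\bibitem{DF} P. Diaconis and D. Freedman, \emph{A dozen de Finetti-style results in search of a theory}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{23} (1987), no.~S2, 397--423.

\bibitem{Mc} H. P. McKean, \emph{Geometry of differential space}, Ann. Probab. \textbf{1} (1973), 197--206.

\bibitem{Me} F. G. Mehler, \emph{Ueber die Entwicklung einer Function von beliebig vielen Variablen nach Laplaceschen Functionen h\"oherer Ordnung}, J. Reine Angew. Math. \textbf{66} (1866), 161--176.

\bibitem{PS1} A. Peterson and A. N. Sengupta, \emph{The Gaussian limit for high-dimensional spherical means}, arXiv:1903.07555.

\bibitem{PS2} A. Peterson and A. N. Sengupta, \emph{Limiting means for spherical slices}, arXiv:1903.07693.

\bibitem{S} A. N. Sengupta, \emph{The Gaussian Radon transform as a limit of spherical transforms}, J. Funct. Anal. \textbf{271} (2016), 3242--3268.

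\end{thebibliography}

\end{document}
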